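# The Critical Teacher Lag of P2P Gossip Distillation Is Doubly Exponential

Claude

*Autonomous unpublished manuscript*

**Abstract.** In peer-to-peer (P2P) knowledge distillation (KD), a student learns from predictions that its neighbour made some time ago. The convergence proof of Fang et al. (2026) charges an error of order $(\eta A)^2$ for teachers up to $A$ events old at step size $\eta$. We determine how far this can be improved when kernels are frozen and every peer can represent the target. Let $\alpha$ be the distillation weight. If messages are used in the order they were sent, the critical value of $\eta A$ is $\exp\exp(\Theta(1/\alpha))$ as $\alpha\to0$, on every connected graph. Up to $\exp\exp(1/(22\alpha))$, every instance converges locally at rate $\mathcal O(1/(\eta T))$ for small $\eta$, with no error floor. Beyond $\exp\exp((2\pi+o(1))/\alpha)$, explicit networks of logistic regressions retain a disagreement that does not shrink with $\eta$, although they have identical data, full capacity and exact gradients. If messages can be reordered, the critical value drops to $\exp(\Theta(1/\alpha^2))$. Fixed lags never prevent convergence.

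## 1 Introduction

Gossip distillation lets models with different architectures train together by exchanging predictions. It is usually regarded as tolerant of delay, because an old checkpoint is still a reasonable teacher (Anil et al. 2018).

Fang et al. (2026) give a convergence theory for its asynchronous form. They bound the drift between a stale teacher and the live one and add it to the error. This produces a term of order $(\eta A)^2$, which they absorb into their $\mathcal O(\eta)$ neighbourhood. One might hope to remove the term altogether, since asynchronous parameter averaging converges under any bounded delay (Wu et al. 2023).

We show that the term can be removed over an enormous range of lags, but not for all lags. The obstruction comes from the peers having different kernels. A student with widely spaced kernel eigenvalues behaves like a bank of registers. A target held for a long time is written into all of them, and a target held briefly overwrites only the fast ones. Left alone, the student empties its registers, fastest first.

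Suppose one peer's emptying is fed, in order, to a second peer. The net effect is the *triangular part* of the orthogonal matrix relating their eigenbases. With $M$ registers, this part can have norm $\pi^{-1}\log M$, which overcomes the weight $\alpha$ once $M\approx e^{\pi/\alpha}$. Separating $M$ time scales costs a second exponential.

**Contributions.** We locate the largest safe value of $\eta A$ for three kinds of staleness.

| Teacher lag | Critical $\eta A$ as $\alpha\to0$ |
|---|---|
| Fixed, or a fixed average of past predictions | $\infty$ |
| Variable, messages used in order | $\exp\exp(\Theta(1/\alpha))$ |
| Variable, messages used in any order | $\exp(\Theta(1/\alpha^2))$ |

The middle row is the main result. It covers the usual implementation, in which a peer keeps the newest version it has received from each neighbour. The other two rows show that both the variability and the ordering matter.

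### 1.1 Related Work

**Asynchronous optimization.** Classical delay-independent convergence rests on contraction in a maximum norm (Chazan and Miranker 1969; Bertsekas and Tsitsiklis 1989). Wu et al. (2023) use this approach for decentralized gradient descent. A maximum norm does not see the order of messages, so it cannot separate the last two rows of the table.

**Distillation among peers.** Afonin and Karimireddy (2022) analyse synchronous distillation between different kernels through alternating projections. Fang et al. (2026) is the closest work, and we use its model. We know of no earlier lower bound on the effect of teacher lag in that model.

**Borrowed tools.** Lemma 2 is a finite-horizon form of the path-length bound of Gupta, Balakrishnan and Ramdas (2021), whose lower bound also uses geometrically spaced eigenvalues. Jump norms and their step-function decompositions go back to Pisier and Xu (1988) and Bourgain (1989). The summation in Lemma 3 follows the logarithmic interpolation argument of Hadac, Herr and Koch (2009). The logarithmic growth of triangular truncation is classical (Kwapień and Pełczyński 1970). The new steps are to realize that truncation with ordered teacher lags, and to show that no ordered lag rule amplifies errors by a larger order.

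## 2 Preliminaries

### 2.1 Important Notations

| Symbol | Description |
|---|---|
| $N$, $E$, $d_i$ | Number of peers ($N\ge2$), edges and degrees of a connected graph |
| $q_i=d_i/\lvert E\rvert$ | Activation probability of peer $i$ |
| $W$ | Random-walk matrix: $W_{ij}=1/d_i$ for neighbours and $0$ otherwise |
| $\mathcal H$, $\lvert\cdot\rvert$ | Centered logit arrays on $M$ reference points, with the $L^2$ norm of the reference measure |
| $Z_i$, $P_i$ | Logits and softmax predictions of peer $i$ |
| $\psi_t$ | Disagreement $N^{-1}\sum_i\lvert P_i^t-\bar P^t\rvert^2$, where $\bar P^t$ is the mean prediction |

On $\mathcal H^N$ we use $\|x\|^2=\sum_i d_i|x_i|^2$ and $\|x\|_\infty=\max_i|x_i|$. The matrix $W$ is nonexpansive in both norms and self-adjoint for the first. KL divergences are averaged over the reference points. Unless called absolute, constants $c,C>0$ may depend on the instance and on the bound for $\eta A$. They do not depend on $\eta$, $T$, the lag rule or the initial state.

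### 2.2 Core Assumptions

An *instance* on a given graph satisfies two conditions.

**(H1) Frozen kernels.** Each $Z_i$ is affine in the parameters of peer $i$, with kernel $0\preceq\Theta_i\preceq\kappa_+I$. Ranks and condition numbers are unrestricted.

**(H2) Common realizable target.** Every peer uses exact cross-entropy gradients on the reference points, with the same soft labels $q^\star=\operatorname{softmax}(Z^\star)$. Every peer can represent $Z^\star$.

The capacity floor $B_f$, the heterogeneity $\zeta_f$ and the gradient noise of Fang et al. are then zero, which isolates the effect of lag. Our unstable instances have invertible kernels, so the alignment defects in their Assumption A10 vanish too.

## 3 System Architecture

### 3.1 Random Edges and Lag Rules

At event $t$, peer $i$ holds the version $s_{ij}(t)\in[\max(0,t-A),\,t]$ of each neighbour $j$. A *lag rule* chooses these versions from the past of the process. It is *ordered* if every $s_{ij}(t)$ is nondecreasing in $t$. An independent uniform edge is then drawn, and both endpoints update. A teacher is *live* when $s_{ij}(t)=t$.

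### 3.2 The Student Update

When the edge $\{i,j\}$ is drawn, peer $i$ performs

$$Z_i^{t+1}=Z_i^t-\eta\,\Theta_i\big(P_i^t-(1-\alpha)q^\star-\alpha P_j^{s_{ij}(t)}\big),\qquad 0<\alpha<1,\tag{1}$$

and peer $j$ does the same with the roles exchanged. The loss displayed by Fang et al., with weight $\alpha_0$ and temperature $\tau$, gives (1) after rescaling the logits and the step. The resulting weight is $\alpha=\alpha_0\tau^2/(1-\alpha_0+\alpha_0\tau^2)$.

Let $S\succ0$ be the softmax Jacobian at $Z^\star$ on $\mathcal H$. Put $x_i=S^{1/2}(Z_i-Z^\star)$ and $H_i=S^{1/2}\Theta_iS^{1/2}$. Then $x_i\in\operatorname{range}H_i$, and (1) becomes

$$x_i^{t+1}=x_i^t-\eta H_i\big(\phi(x_i^t)-\alpha\,\phi(x_j^{s_{ij}(t)})\big),\qquad \phi(x)=x+O(|x|^2).$$

We fix the unit of $\eta$ by requiring $H_i\preceq I$. With two classes and uniform $q^\star$, we have $\mathcal H\cong\mathbb R^M$ and $S=I/2$. Hence any positive definite matrices $H_i\preceq I$ are realized by binary logistic regressions.

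### 3.3 Network Objective and Critical Lag

Near the optimum, $\|x^t\|^2$ is comparable to the quantity bounded by Fang et al.: the squared task gradient at the mean prediction, taken along the simplex, plus $\psi_t$. Write $r=\|x^0\|$ and fix a class of lag rules.

An instance is **$\Delta$-stable** if the following holds for all small $\eta$, all rules in the class with $\eta A\le\Delta$, and all initial states. There is an event $\Omega$ of probability at least $1-Cr^2$ such that

$$\frac1T\sum_{t<T}\mathbb E\big[\mathbf 1_\Omega\|x^t\|^2\big]\le\frac{Cr^2}{\eta T}\qquad\text{for all }T.\tag{2}$$

An instance is **$\Delta$-unstable** if the following holds for all small $\eta$ and every initial state with $0<r\le c$. Some rule in the class with $\eta A\le\Delta$ keeps $\|x^t\|\le Cr$ surely and, with probability at least $1/2$, gives

$$\frac1T\sum_{t<T}\psi_t\ge cr^2\qquad\text{for all }1/\eta\le T\le e^{c/\eta}.\tag{3}$$

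For $N=2$ we require (3) for all $T\ge1/\eta$.

The two properties exclude each other. Instability also rules out any bound $C_0/(\eta T)+C_1\eta$ with constants independent of $A$.

The **critical lag** $\Delta_{\rm ord}(\alpha)$ is the supremum of those $\Delta$ for which every instance on the graph is $\Delta$-stable under ordered rules. We define $\Delta_{\rm any}(\alpha)$ in the same way for arbitrary rules.

## 4 Theoretical Convergence Analysis

The Appendix proves the proposition and the lemmas of this section.

### 4.1 Fixed Lags

We begin with an elementary baseline.

**Proposition 1 (Fixed averaging).** Replace the teacher in (1) by $\sum_{a\ge0}\omega_aP_j^{\max(0,t-a)}$, where $\omega$ is a fixed probability distribution with mean $\bar a<\infty$. Set

$$D_t=\sum_iq_i\,\mathbb E\,\mathrm{KL}(P_i^t\|q^\star),\qquad \|x\|_*^2=\sum_i\langle x_i,H_i^\dagger x_i\rangle .$$

If $\eta\kappa_+\le2$, then from every initial state

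$$\frac1T\sum_{t<T}D_t\le\frac{\|x^0\|_*^2+2\eta\alpha\bar aD_0}{2(1-\alpha)\eta T}.$$

With live teachers, $\|x^t\|_*$ is nonincreasing on every sample path.

### 4.2 The Averaged System

Averaging over the edge, linearizing, and measuring time in units of $1/\eta$ events gives

$$\dot x_i=-q_iH_i(x_i-u_i),\qquad u_i(t)=\alpha\sum_jW_{ij}\,x_j(\sigma_{ij}(t)).\tag{4}$$

A *schedule of lag $L$* consists of right-continuous, piecewise continuous functions with $t-L\le\sigma_{ij}(t)\le t$. It is ordered if they are nondecreasing. A *history* gives the values $x_i(t)\in\operatorname{range}H_i$ on $[-L,0]$.

**Lemma 1 (Transfer).** Let $\Delta>0$. The following statements hold for the ordered class and for the arbitrary class.

(a) Suppose that solutions of (4) tend to zero uniformly over histories bounded by $1$ and schedules of lag $\Delta+1$. Then the instance is $\Delta$-stable.

(b) Suppose that $\dim\mathcal H\ge2$, that the $H_i$ are invertible, and that their only common invariant subspaces are $0$ and $\mathcal H$. Suppose also that the solutions from some constant history are not uniformly bounded over schedules of lag $\Delta$. Then the instance is $(\Delta+1)$-unstable.

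### 4.3 The Gain of a Student

For $0\preceq H\preceq I$ and $L\ge1$, a student's response to an input $u$ is

$$\mathcal Fu(t)=\int_0^tHe^{-(t-s)H}u(s)\,ds,\qquad 0\le t\le L.$$

**Lemma 2 (Peak gain).** Let $g(L)=1+\frac12\sqrt{\log L}$. Then $\int_0^L|He^{-sH}w|\,ds\le g(L)|w|$ for every $w$, and $\sup|\mathcal Fu|\le g(L)\sup|u|$.

To exploit ordering, we need a norm that ordered lags cannot increase and in which $\mathcal F$ has a much smaller gain. For $u$ on $[a,b]$, extended by zero before $a$, define the *jump norm*

$$\|u\|_{J[a,b]}=\sup_{n\ge1}\ \sup_{t_0\le\dots\le t_n\le b}\ \frac1{\sqrt n}\sum_{m=1}^n|u(t_m)-u(t_{m-1})|.$$

It dominates $\sup|u|$ and is subadditive over adjacent intervals. A nondecreasing change of time cannot increase it.

**Lemma 3 (Jump gain).** For right-continuous $u$,

$$\|\mathcal Fu\|_{J[0,L]}\le G(L)\,\|u\|_{J[0,L]},\qquad G(L)=15\log_2g(L)+38.$$

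Thus the gain is $O(\log\log L)$ in every dimension and for every condition number.

**Lemma 4 (Stability).** Every instance is $\Delta$-stable under ordered rules if $2\alpha\,(G(\Delta+1)+1)<1$. Every instance is $\Delta$-stable under arbitrary rules if $2\alpha\,(g(\Delta+1)+1)<1$.

### 4.4 Unstable Networks

Fix a maximum cut of the graph, so that each peer has at least half of its neighbours on the other side. Let $W_\times$ keep the entries of $W$ that cross the cut. Testing on the all-ones vector gives $\|W_\times\|\ge1/2$. On bipartite graphs, $\|W_\times\|=1$.

Let $O$ be a symmetric orthogonal $M\times M$ matrix with no zero entry, where $M\ge2$. Let $\Lambda=\operatorname{diag}(\mu_1,\dots,\mu_M)$ with $0<\mu_1<\dots<\mu_M=1$. Put $U_i=I$ on one side of the cut and $U_i=O$ on the other, and set

$$H_i=d_i^{-1}U_i\Lambda U_i^\top.\tag{5}$$

A nonzero common invariant subspace is spanned by coordinate vectors and contains a column of $O$, so it is all of $\mathbb R^M$. These kernels therefore meet the structural conditions of Lemma 1(b).

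Define the triangular part of $O$ by $\widehat O_{\ell k}=O_{\ell k}\mathbf 1\{k+\ell\le M+1\}$.

**Lemma 5 (Ordered lags realize triangular truncation).** Suppose that

$$\alpha\|W_\times\|\,\|\widehat O\|\ge1+\delta,\qquad 0<\delta\le1.$$

Let $R=C_0N^2M^{3/2}/(\delta(1-\alpha))$, where $C_0$ is a large absolute constant, and let $\mu_k=R^{2(k-M)}$. Then a periodic ordered schedule of lag $\Delta=4|E|R^{2M-1}$ makes a solution of (4) grow exponentially from a constant history. Consequently, (5) is $(\Delta+1)$-unstable under ordered rules.

**Lemma 6 (An explicit change of basis).** The matrix

$$O_{\ell k}=\frac1{M\sin\big(\pi(M+\frac32-k-\ell)/M\big)}$$

is symmetric and orthogonal, and $\|\widehat O\|\ge(\log M+\frac12)/\pi$.

**Lemma 7 (Reordered messages).** Let $M\ge1024/\alpha^2$ be a power of two. Let $O$ be the normalized Sylvester–Hadamard matrix, and let $\mu_k=2^{k-M}$. Then (5) is $(4|E|M2^M+1)$-unstable under arbitrary rules.

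### 4.5 The Critical Lag

**Theorem 1 (Main result).** Fix a connected graph. For every $\alpha\in(0,1)$, some network of binary logistic regressions on it is $\Delta$-unstable under ordered rules for a finite $\Delta$. As $\alpha\to0$,

$$\frac1{22\,\alpha}\ \le\ \log\log\Delta_{\rm ord}(\alpha)\ \le\ \frac{2\pi+o(1)}{\alpha},\qquad\qquad \log\Delta_{\rm any}(\alpha)=\Theta(\alpha^{-2}).$$

On bipartite graphs, $2\pi$ can be replaced by $\pi$. The lower bounds on the critical lags hold uniformly over graphs.

*Proof.* If $\log L\ge4$, then $g(L)\le\sqrt{\log L}$, and so

$$2(G(L)+1)\le\frac{15}{\log2}\log\log L+78.$$

Since $15/\log2<22$, Lemma 4 gives the lower bound on $\Delta_{\rm ord}$. It also gives $\log\Delta_{\rm any}\ge(1-o(1))\alpha^{-2}$.

For any $\alpha$, take $M=\lceil\exp(\pi/(\alpha\|W_\times\|))\rceil$ in Lemma 6. The hypothesis of Lemma 5 then holds with $\delta=\alpha/(4\pi)$, which proves the first assertion. As $\alpha\to0$, we have $\log R=O(\log M)$. The lag in Lemma 5 therefore satisfies $\log\log\Delta\le\log M+O(\log\log M)$, which is the upper bound on $\Delta_{\rm ord}$.

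Finally, Lemma 7 with $M\le2048/\alpha^2$ gives $\log\Delta_{\rm any}=O(\alpha^{-2})$. ∎

## 5 A Worked Example

Take two peers, two classes and two reference points. Lemma 6 gives

$$O=\frac1{\sqrt2}\begin{pmatrix}1&1\\1&-1\end{pmatrix},\qquad \widehat O=\frac1{\sqrt2}\begin{pmatrix}1&1\\1&0\end{pmatrix}.$$

Each peer has a slow direction and a fast one, and the two eigenbases differ by $45^\circ$. As the first peer relaxes, its error goes from $(a_1,a_2)$ to nearly $(a_1,0)$ and then to nearly zero. The second peer holds the first of these versions for a long time and the second briefly.

In its own basis, the second peer ends near $\alpha(a_1+a_2,\ a_1)/\sqrt2$. The roles then swap. This is the Fibonacci recursion, with growth factor

$$\alpha\,\frac{1+\sqrt5}{2\sqrt2}\approx1.144\,\alpha .$$

Fang et al. use $\alpha_0=1/2$ and $\tau=4$. For their displayed loss this means $\alpha=16/17$, and the factor is about $1.077$. By Lemma 5, two logistic regressions with two parameters each can already be unstable at those settings. By Proposition 1, the same pair converges under every fixed lag.

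## 6 Conclusion

In the noiseless realizable regime, the staleness term of Fang et al. can be removed near the optimum for ordered lags that are doubly exponential in $1/\alpha$. It cannot be removed for all lags, on any graph or at any positive weight. Discarding messages that have been overtaken raises the critical lag from singly to doubly exponential.

### Limitations and Future Work

The stability result is local, and its step-size limit depends on the instance. The ordered condition in Lemma 4 requires $\alpha<1/78$, and the sharp constant in the double exponent remains open.

The unstable instances become very ill-conditioned as $\alpha\to0$. Their exponential growth uses a fixed periodic schedule, but the sustained floor (3) uses a rule that observes the state. We do not claim that they satisfy the small-gain condition of Fang et al. They do not contradict that theorem, whose constants grow with $A$.

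We have not treated gradient noise, feature learning, or teachers averaged in parameter space.

## References

- Afonin, A.; Karimireddy, S. P. 2022. Towards model agnostic federated learning using knowledge distillation. *ICLR*. arXiv:2110.15210.
- Anil, R.; Pereyra, G.; Passos, A.; Ormandi, R.; Dahl, G. E.; Hinton, G. E. 2018. Large scale distributed neural network training through online distillation. *ICLR*. arXiv:1804.03235.
- Bertsekas, D. P.; Tsitsiklis, J. N. 1989. *Parallel and Distributed Computation: Numerical Methods*. Prentice Hall.
- Bourgain, J. 1989. Pointwise ergodic theorems for arithmetic sets. *Publ. Math. IHÉS* 69.
- Chazan, D.; Miranker, W. 1969. Chaotic relaxation. *Linear Algebra Appl.* 2.
- Fang, L. Q.; Liu, T.; Jing, J.; Li, Z.; Chen, K.; Kuttivelil, H.; Obraczka, K. 2026. Convergence theory of knowledge distillation in asynchronous P2P gossip learning network. arXiv:2609.01952.
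- Gupta, C.; Balakrishnan, S.; Ramdas, A. 2021. Path length bounds for gradient descent and flow. *JMLR* 22. arXiv:1908.01089.
- Hadac, M.; Herr, S.; Koch, H. 2009. Well-posedness and scattering for the KP-II equation in a critical space. *Ann. Inst. H. Poincaré C* 26.
- Kwapień, S.; Pełczyński, A. 1970. The main triangle projection in matrix spaces and its applications. *Studia Math.* 34.
- Pisier, G.; Xu, Q. 1988. The strong $p$-variation of martingales and orthogonal series. *Probab. Theory Related Fields* 77.
- Wu, X.; Liu, C.; Magnússon, S.; Johansson, M. 2023. Asynchronous distributed optimization with delay-free parameters. arXiv:2312.06508.

# Appendix

## A Fixed Lags and Transfer

### Proof of Proposition 1

Let $u$ be the target in (1), that is, $(1-\alpha)q^\star$ plus $\alpha$ times the teacher. We have $\langle x_i,H_i^\dagger x_i\rangle=\langle Z_i-Z^\star,\Theta_i^\dagger(Z_i-Z^\star)\rangle$. One update increases this quantity by at most

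$$-2\eta\langle Z_i-Z^\star,P_i-u\rangle+\eta^2\kappa_+|P_i-u|^2 .$$

The inner product equals $\mathrm{KL}(P_i\|q^\star)+\mathrm{KL}(u\|P_i)-\mathrm{KL}(u\|q^\star)$. A zero-sum vector satisfies $\|v\|_2^2\le\frac12\|v\|_1^2$, so Pinsker's inequality gives $|P_i-u|^2\le\mathrm{KL}(u\|P_i)$. By $\eta\kappa_+\le2$ and convexity of KL, the increase is at most

$$-2\eta\,\mathrm{KL}(P_i^t\|q^\star)+2\eta\alpha\sum_a\omega_a\,\mathrm{KL}\big(P_j^{\max(0,t-a)}\|q^\star\big).$$

With live teachers, the sum over both endpoints is nonpositive. In general, each peer $i$ is a student with probability $q_i$ and a teacher with probability $q_i$. Take expectations, sum over $t$, and use $\sum_{t<T}D_{\max(0,t-a)}\le aD_0+\sum_{t<T}D_t$. ∎

### Proof of Lemma 1

**Tracking.** We first record the usual comparison of a stochastic recursion with its mean flow. Fix $L$. Suppose that $|\phi(x)-x|\le\varepsilon|x|$ wherever $\phi$ is evaluated, with $\varepsilon\le1$. Start at an event, relabelled $0$, at which all states that can still be used have norm at most $r$.

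Let $\bar x$ solve (4) with history $x^{\lfloor t/\eta\rfloor}$ and schedule $\sigma_{ij}(t)=\eta s_{ij}(\lfloor t/\eta\rfloor)$. This schedule has lag at most $\eta A+\eta$, and it is ordered if the rule is.

Gronwall's inequality gives $\|x^t\|\le Cr$ for $t\le L/\eta$. Each increment is the sum of $\eta$ times the drift in (4), an error $O(\eta\varepsilon r)$, and a martingale difference of size $O(\eta r)$. Let $\xi r$ be the largest norm of the martingale's partial sums. Gronwall's inequality and the maximal Azuma–Hoeffding inequality give

$$\max_{t\le L/\eta}\|x^t-\bar x(\eta t)\|\le C(\varepsilon+\eta+\xi)\,r,\qquad \Pr(\xi>a\mid\text{past})\le Ce^{-a^2/(C\eta)}.\tag{6}$$

When $N=2$ there is only one edge, so $\xi=0$.

**Part (a).** Choose $L$ so that all solutions with history bounded by $1$ are bounded by $1/4$ from time $L-\Delta-1$ on. Choose a ball on which $|\phi(x)-x|\le\varepsilon|x|$, and replace $\phi$ by the identity outside it.

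Divide the modified process into blocks of $\lfloor L/\eta\rfloor$ events. Let $r_n$ be the largest norm among the last $A+1$ states at the start of block $n$. By (6), $\mathbb E r_{n+1}^2\le\frac12\mathbb E r_n^2$ when $\varepsilon$ and $\eta$ are small. During block $n$, the norm is at most $Cr_n$. Hence

$$\mathbb E\sum_t\|x^t\|^2\le Cr^2/\eta,\qquad \mathbb E\sup_t\|x^t\|^2\le Cr^2 .$$

Let $\Omega$ be the event that the modified process never leaves the ball. Markov's inequality gives $\Pr(\Omega)\ge1-Cr^2$. The two processes agree on $\Omega$, which proves (2).

**Part (b).** We proceed in three steps. With live teachers, (4) reads $\dot x=-\mathcal Ax$, where $\mathcal A=\operatorname{diag}(q_iH_i)(I-\alpha W)$. This is a product of two positive definite operators, so its eigenvalues are positive.

*Step 1: every nonzero state can be made to grow.* Let $\mathcal B$ be the set of states whose solutions, from constant history, are uniformly bounded over schedules of lag $\Delta$. It is a proper linear subspace.

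At any time we may restart, using only versions from that time onward. Restarting preserves both the lag bound and the ordering. Solutions that start in $\mathcal B$ therefore stay in $\mathcal B$. In particular, $\mathcal A\mathcal B=\mathcal B$.

For neighbours $i,j$, let $Q_{ij}x$ have $i$-th block $H_ix_j$ and all other blocks zero. Start from $x\in\mathcal B$ and hold version $0$ on all edges until a small time $t$. Then either continue, or refresh only $\sigma_{ij}$. Both right derivatives lie in $\mathcal B$, and they differ by $\alpha|E|^{-1}Q_{ij}(x(t)-x)$. Dividing by $t$ and letting $t\to0$ gives $Q_{ij}\mathcal Ax\in\mathcal B$. Thus $Q_{ij}\mathcal B\subseteq\mathcal B$.

The operator $Q_{ij}Q_{ji}$ is invertible on block $i$ and zero on the other blocks. The projection onto block $i$ is therefore a polynomial in it, and so $\mathcal B=\bigoplus_i\mathcal B_i$. Invariance under $\mathcal A$ gives $H_i\mathcal B_i=\mathcal B_i$. Invariance under $Q_{ij}$ then gives $\mathcal B_j\subseteq\mathcal B_i$. By connectivity, all the $\mathcal B_i$ equal one proper common invariant subspace. Hence $\mathcal B=0$.

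*Step 2: live teachers show disagreement.* Along the live flow from $x$, the integral over $[0,1]$ of $\sum_{i,j}|x_i-x_j|^2$ is at least $c\|x\|^2$.

Otherwise, by analyticity, the states that remain in consensus form a nonzero $\mathcal A$-invariant subspace $\{(w,\dots,w):w\in\mathcal H_0\}$. We have $\mathcal A(w,\dots,w)=(1-\alpha)(q_iH_iw)_i$. So $\mathcal H_0$ is a common invariant subspace on which all $q_iH_i$ agree. It must equal $\mathcal H$. The $H_i$ then share an eigenvector, which is a contradiction.

*Step 3: sustaining the error.* By Step 1 and compactness of the unit sphere, there is a finite list of schedules of bounded duration with two properties. Each begins with one unit of live time. For each nonzero state, one of them multiplies $\|x\|_*$ by at least $3$.

Discretize them by $s_{ij}(t)=\lfloor\sigma_{ij}(\eta t)/\eta\rfloor$. This preserves ordering and gives $\eta A\le\Delta+1$. As $\eta\to0$, the induced schedules converge to the original ones almost everywhere. By Gronwall's inequality, their solution operators converge uniformly.

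Run the algorithm in phases, restarting each time. If $\|x\|_*<\|x^0\|_*$, use the appropriate schedule from the list. Otherwise use one unit of live time. Call a phase successful if it follows the intended solution to within a small fixed multiple of its starting norm. After the first failure, use live teachers forever.

A successful phase of the first kind multiplies $\|x\|_*$ by a factor in $[2,C]$. One of the second kind multiplies it by a factor in $[1/C,1]$. Until the first failure, all starting norms are therefore comparable to $r$. Proposition 1 controls the process after a failure. Thus $\|x^t\|\le Cr$ surely, and (6) applies with $\varepsilon=O(r)$.

For small $r$ and $\eta$, a phase fails with probability at most $Ce^{-c'/\eta}$ for some $c'>0$. It never fails when $N=2$. Each phase lasts at most $C/\eta$ events. By Step 2, a successful phase adds at least $cr^2/\eta$ to $\sum_t\psi_t$ during its first unit of time. A union bound proves (3). ∎

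## B Stability

### Proof of Lemma 2

The interval $[0,1]$ contributes at most $|w|$. Since $\int_0^\infty s\lambda^2e^{-2\lambda s}ds=1/4$ for $\lambda>0$, Cauchy–Schwarz gives

$$\int_1^L|He^{-sH}w|\,ds\le\Big(\int_1^L\frac{ds}s\Big)^{1/2}\Big(\int_0^\infty s\,|He^{-sH}w|^2ds\Big)^{1/2}\le\tfrac12\sqrt{\log L}\,|w| .$$

The second claim follows from $\langle w,\mathcal Fu(t)\rangle=\int_0^t\langle He^{-sH}w,u(t-s)\rangle\,ds$. ∎

### Proof of Lemma 3

Assume $\|u\|_J=1$ and write $g=g(L)$. For $k\ge1$, define a step function $u^{(k)}$ that starts at zero and is reset to $u(t)$ whenever the two differ by at least $2^{-k}$. Right continuity makes this well defined.

If there are $n$ resets, then $n2^{-k}\le\sqrt n$. So there are at most $4^k$ of them. Put $u^{(0)}=0$ and $f_k=u^{(k)}-u^{(k-1)}$. Then $u=\sum_{k\ge1}f_k$ uniformly. Each $f_k$ has at most $\frac54 4^k$ jumps, and $\sup|f_k|\le3\cdot2^{-k}$.

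Fix $t_0\le\dots\le t_n$, and let

$$D_k=n^{-1/2}\sum_m|\mathcal Ff_k(t_m)-\mathcal Ff_k(t_{m-1})|.$$

We bound $D_k$ in three ways.

*By height.* Lemma 2 gives $D_k\le6g\sqrt n\,2^{-k}$.

*By length.* A jump $w$ of $f_k$ adds the curve $s\mapsto(I-e^{-sH})w$ to the output. By Lemma 2, its length is at most $g|w|$. Each jump has size at most $6\cdot2^{-k}$, so $D_k\le7.5\,g\,2^k/\sqrt n$.

*By orthogonality.* The $2$-variation of a function is the supremum, over partitions, of the $\ell^2$ norm of its increments. A scalar step function with successive values $a_1,a_2,\dots$ has squared $2$-variation at most $4\sum_pa_p^2$.

Work in an eigenbasis of $H$. Each coordinate of $\mathcal Ff_k$ is either zero or an average of delayed copies of the same coordinate of $f_k$. Averaging and delaying do not increase the $2$-variation. Summing over coordinates gives

$$\sum_m|\mathcal Ff_k(t_m)-\mathcal Ff_k(t_{m-1})|^2\le4\cdot\tfrac54 4^k\cdot9\cdot4^{-k}=45 .$$

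By Cauchy–Schwarz, $D_k\le\sqrt{45}<7.5$.

With $k_0=\log_2\sqrt n$, the three bounds give $D_k\le7.5\min\{1,\,g\,2^{-|k-k_0|}\}$. At most $2\log_2g+1$ indices satisfy $|k-k_0|\le\log_2g$. Each of the two geometric tails of the minimum sums to at most $2$. Hence $\sum_kD_k\le7.5\,(2\log_2g+5)\le G(L)$. ∎

### Proof of Lemma 4

Put $L=\Delta+1$. Take an ordered schedule of lag $L$ and a history bounded by $1$. Let $J_i(t)=\|x_i\|_{J[t,t+L]}$. The solution is locally Lipschitz for $t\ge0$, so $J_i$ is locally bounded. By Gronwall's inequality, $J_i(t)\le C$ for $0\le t\le L$.

For $t\ge L$, the solution on $[t,t+L]$ is the free decay of $x_i(t)$ plus the response to $u_i$. Each eigen-coordinate of the free decay jumps once from zero and then decreases monotonically in absolute value. The $2$-variation of the free decay, and hence its jump norm, is therefore at most $\sqrt2|x_i(t)|$.

Each $\sigma_{ij}$ maps $[t,t+L]$ monotonically into $[t-L,t+L]$. Lemma 3 and the properties of the jump norm give

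$$J_i(t)\le\sqrt2\,|x_i(t)|+\alpha G(L)\sum_jW_{ij}\big(J_j(t-L)+J_j(t)\big).\tag{7}$$

This is the only use of ordering. We also have

$$\frac{d}{dt}\langle x_i,(q_iH_i)^\dagger x_i\rangle\le-|x_i|^2+|u_i|^2,\qquad |u_i(t)|\le\alpha\sum_jW_{ij}J_j(t-L).\tag{8}$$

For a finite horizon $L'$, write $[f]^2=\sum_id_i\int_L^{L'}|f_i(t)|^2dt$. The matrix $W$ does not increase this norm, and $[J(\cdot-L)]\le[J]+C$. Integrating (8) gives $[x]\le C+\alpha[J]$. Substituting into (7) gives

$$[J]\le C+\alpha\big(\sqrt2+2G(L)\big)[J].$$

The coefficient of $[J]$ on the right is less than one. Letting $L'\to\infty$ yields $\sum_i\int_0^\infty J_i^2\le C$, uniformly over schedules and histories.

Since $|x_i(s)|\le J_i(t)$ for $t\in[s-L,s]$, all these solutions are bounded by one constant $C_1$. Moreover, for any $L''$, some window $[t,t+L]$ with $t\le L''$ has $\sup\|x\|\le C/\sqrt{L''}$. Using that window as a new history bounds the rest of the solution by $C_1C/\sqrt{L''}$. Convergence is therefore uniform, and Lemma 1(a) applies.

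For arbitrary schedules, replace the jump norm by the supremum norm and Lemma 3 by Lemma 2. Then (7) holds with $g(L)$ in place of $G(L)$, and the rest is unchanged. ∎

## C Instability

In the proofs of Lemmas 5 and 7, we divide time by $|E|$. Equation (4) with kernels (5) then reads $\dot x_i=-U_i\Lambda U_i^\top(x_i-u_i)$.

### Proof of Lemma 5

Let $h_\ell=R/\mu_\ell$ for $1\le\ell\le M$, and let $h_{M+1}=0$. Then

$$\big|e^{-h_\ell\mu_k}-\mathbf 1\{k<\ell\}\big|\le1/R,\qquad \sum_{\ell'\ge\ell}h_{\ell'}\le2h_\ell.\tag{9}$$

**The schedule.** Time is divided into rounds. Each round has $M$ stages, of lengths $h_1,\dots,h_M$ in that order. The peers on one side of the cut are *sources*, and the others are *receivers*. The sides swap after every round.

The *rest state* $b_j$ is the state of peer $j$ at the end of its most recent completed round as a source. Initially $b_j=x_j(0)$.

Every student uses its teacher's rest state, with one exception. In stage $\ell$, a receiver uses the state that each neighbouring source had at time $h_{M+2-\ell}$ after the start of the round.

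These versions increase with $\ell$. The first is the state at the start of the round, and the others are produced during stage $1$, so all are available when needed. They lie between the source's previous and next rest states. The schedule is therefore ordered and periodic. Its lag is at most two rounds, which is at most $4h_1=4R^{2M-1}$.

**One round.** At the start of a round, define the *pulse* $v$ by $v_j=x_j-\alpha(Wb)_j$ on sources and $v_j=0$ on receivers. Put $m=\|v\|+\|b\|_\infty$, and define

$$(Kv)_i=\alpha\sum_j(W_\times)_{ij}\,U_i\widehat OU_j^\top v_j .$$

We claim that the next pulse $v'$ and rest states $b'$ satisfy

$$\|v'-Kv\|\le\varepsilon m,\qquad\|b'\|_\infty\le\|b\|_\infty+\varepsilon m,\qquad\varepsilon=11N\sqrt M/R.\tag{10}$$

Let $\tilde b$ equal $\alpha Wb$ on sources and $b$ on receivers. A source has the constant input $\tilde b_j$. At time $s$ into the round, its state is $\tilde b_j+U_je^{-s\Lambda}U_j^\top v_j$. Hence $\|b'-\tilde b\|_\infty\le m/R$. Since $\|\tilde b\|_\infty\le\|b\|_\infty$, the second inequality in (10) follows.

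For a receiver $i$, put $w=U_i^\top(x_i-\alpha(W\tilde b)_i)$. Across the cut, $U_i^\top U_j=O$. During stage $\ell$ we therefore have $\dot w=-\Lambda(w-f^{(\ell)})$, where

$$f^{(\ell)}=\alpha\sum_j(W_\times)_{ij}\,O\,e^{-h_{M+2-\ell}\Lambda}\,U_j^\top v_j,\qquad|f^{(\ell)}|\le m .$$

The receiver starts at $b_i$, so every coordinate of $w$ starts and stays in $[-2m,2m]$. Three estimates follow from (9).

1. At the end of stage $\ell$, the coordinate $w_\ell$ is within $3m/R$ of $f^{(\ell)}_\ell$.
2. During the later stages, it moves by at most $3m\mu_\ell\cdot2h_{\ell+1}\le6m/R$.
3. The matrix $e^{-h_{M+2-\ell}\Lambda}$ is within $1/R$ of the projection onto the coordinates $k\le M+1-\ell$. So $f^{(\ell)}_\ell$ is within $m/R$ of the $\ell$-th coordinate of $U_i^\top(Kv)_i$.

Combining these with $\|b'-\tilde b\|_\infty\le m/R$ gives $|v_i'-(Kv)_i|\le11\sqrt M\,m/R$. Since $\sum_id_i\le N^2$, this proves (10).

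**Growth.** The operator $K$ is self-adjoint, with norm $\alpha\|W_\times\|\|\widehat O\|\ge1+\delta$. It has at most $NM$ eigenvalues. Hence $|K|$ has no eigenvalue in some interval $(\rho,\rho+\gamma)\subseteq[1,1+\delta]$, where $\gamma=\delta/(NM+1)$.

Split $v=v_++v_-$ into its spectral components above and below this gap. With $\theta=(1-\alpha)/2$, define

$$\Phi=\|v_+\|-\|v_-\|-\theta\|b\|_\infty .$$

If $\Phi>0$, then $m\le(2+1/\theta)\|v_+\|$. For large $C_0$, we have $3\varepsilon(2+1/\theta)\le\gamma/2$. By (10), the next value of $\Phi$ satisfies

$$\Phi'\ge(\rho+\gamma)\|v_+\|-\rho\|v_-\|-\theta\|b\|_\infty-3\varepsilon m\ge\rho\Phi+\tfrac\gamma2\|v_+\|\ge(1+\tfrac\gamma2)\Phi .$$

It remains to start with $\Phi>0$. The operator $K^2$ preserves each side of the cut, so it has a top eigenvector $v$ supported on one side. Let that side be the first sources. Take the constant history $x=(I-\alpha(W-W_\times))^{-1}v$, which is supported on the same side.

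Its pulse is $v=v_+$, and $\|b\|_\infty\le\|x\|\le\|v\|/(1-\alpha)$. Thus $\Phi\ge\|v\|/2$, and the solution grows exponentially. Lemma 1(b) completes the proof. ∎

### Proof of Lemma 6

Symmetry is immediate. In each row, the angles are $\vartheta=\pi(p+\frac12)/M$ for $M$ consecutive integers $p$. The identity $\sum_{p=0}^{M-1}\csc^2(y+p\pi/M)=M^2\csc^2(My)$, at $y=\pi/(2M)$, shows that the rows have norm one.

The angles in two different rows differ by a fixed multiple $\beta$ of $\pi/M$, with $\sin\beta\ne0$. We have

$$\csc\vartheta\,\csc(\vartheta+\beta)=\frac{\cot\vartheta-\cot(\vartheta+\beta)}{\sin\beta}.$$

The right side sums to zero along a row, because $\cot$ has period $\pi$. So the rows are orthogonal.

For $0\le p\le M-1$, exactly $M-p$ entries of $\widehat O$ have $k+\ell=M+1-p$. Each is at least $1/(\pi(p+\frac12))$. Testing on the all-ones vector gives

$$\pi\|\widehat O\|\ge\sum_{p=0}^{M-1}\frac{1-p/M}{p+\frac12}\ge2+\log\frac{M+\frac12}{3/2}-1\ge\log M+\tfrac12 .\qquad∎$$

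### Proof of Lemma 7

**Growth from a suitable history.** Under arbitrary schedules, we may use convex combinations of finitely many available versions as teachers. Cycling rapidly through those versions approximates the resulting solution uniformly on bounded intervals.

Let $Y_j$ consist of the $M$ unit eigenvectors of the side opposite to $j$, with both signs. In the eigenbasis of peer $j$, these $2M$ vectors have coordinates $\pm M^{-1/2}$. An *epoch* consists of $2M$ slots of length $2^M$.

Suppose that in the last epoch, each peer $j$ visited every point of $aY_j$ and ended at one of them. The neighbours of $i$ on its own side can supply $0$, and those across the cut have total weight at least $1/2$. So $u_i$ can be any point of the $\ell^1$ ball of radius $\alpha a/2$ in the eigenbasis of peer $i$.

The states that peer $i$ can reach from $0$ in one slot form a compact convex set. The intervals $[\log2/\mu_k,\ 2\log2/\mu_k]$ have disjoint interiors and lie in $[0,2^M]$. The support function of the reachable set at $w$ is therefore at least

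$$\frac{\alpha a}2\int_0^{2^M}\max_k\,\mu_ke^{-\mu_ks}|w_k|\,ds\ \ge\ \frac{\alpha a}8\sum_k|w_k| .$$

So the set contains the cube of half-side $\alpha a/8\ge4a/\sqrt M$. In one slot, peer $i$ can thus move from any point of $aY_i\cup2aY_i$ to any point of $2aY_i$. Each epoch doubles $a$, and the lag is at most two epochs, or $L=4M2^M$.

**Passing to a constant history.** Suppose that every constant history had uniformly bounded solutions. The histories with this property form a linear space. Let $\mathcal A$ be the live operator from Appendix A, in the present time unit. For each $t_0\in[-L,0]$, the space contains the history that equals $x$ until $t_0$ and then follows the live flow. It therefore also contains

$$t\mapsto\big(e^{-(t-t_0)_+\mathcal A}-I\big)x .$$

This history vanishes until $t_0$. It can take any prescribed value at any one later time, because $\mathcal A$ has positive eigenvalues. By adding such histories in time order, we can prescribe the values at any finite set of times in $(-L,0]$.

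The space would then contain a history in which each peer $j$ visits all of $Y_j$ during the last epoch and ends there. That contradicts the first part of the proof. Lemma 1(b) now applies. ∎
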